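# On the Running Time Needed to Estimate the Distance to Ill-Posedness of a Sparse Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Vera estimate the distance to ill-posedness $\rho(d)$ of a feasible conic system with $m$ equations, under the $L_1$ norm on right-hand sides, by solving $2m$ problems similar to the system itself. We ask how much of this work can be saved. For every cone, $O(m/\alpha)$ solves with random right-hand sides give an estimate within a factor $\alpha$, for $2\le\alpha\le m$. Our main result is a lower bound for explicit linear programs. It assumes that satisfiability of circuits with $k$ inputs and depth $k^{o(1)}$ admits no exponential saving over exhaustive search, which follows from the randomized form of NC-SETH. Under this hypothesis, for every $0<\gamma<1/2$ and $\epsilon>0$, an estimate within a factor $m^\gamma$ cannot be computed in time $O(m^{2-\gamma-\epsilon})$. This holds even if the matrix has six nonzeros per row, the condition number is polynomially bounded, and a solver using $O(m)$ operations per right-hand side is supplied. The exponent $2-\gamma$ is therefore exact for such instances. Under the same hypothesis, almost linear time does not suffice even for the factor $m^{1-\epsilon}$, or for the factor $m^{1/2-\epsilon}$ in Euclidean norms.

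## 1. Introduction.

We compare the cost of solving the conic linear system

$$
P(d):\quad Ax=b,\quad x\in C_X, \tag{1}
$$

with the cost of learning how well conditioned it is. Here $C_X\subset\Re^n$ is a closed convex cone, $A$ is an $m\times n$ matrix, and $d=(A,b)$. Following Renegar (1994, 1995), conditioning is measured by the distance $\rho(d)$ from $d$ to the boundary between feasible and infeasible data, or by the condition number $C(d)=\|d\|/\rho(d)$.

Freund and Vera (2003) showed that, if $\Re^m$ carries the $L_1$ norm, $\rho(d)$ can be estimated within a factor of two by approximately solving $2m$ convex problems. Each is about as difficult as (1). They concluded that estimating is not much harder than solving, although they doubted that the factor $m$ in their iteration bound could be removed. They contrasted their method with that of Peña (1997), who solves a single problem and obtains the factor $\sqrt m$ in Euclidean norms. Ordóñez and Freund (2003) used the coordinate-by-coordinate approach to compute condition numbers of benchmark linear programs.

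For a large sparse problem, a factor $m$ can be the difference between linear and quadratic time. This raises two questions. (i) If the system can be solved in linear time for every right-hand side, can an algorithm that sees the whole matrix estimate $\rho(d)$ in subquadratic time? (ii) How much time is saved by accepting a cruder estimate? Under a hypothesis on circuit satisfiability, we answer the first question negatively, already for $C_X=\Re^n_+$. For the second, we show that an error factor $\alpha=m^\gamma$ with $\gamma<1/2$ saves a factor $\alpha$ in time and essentially no more.

We know of no earlier superlinear lower bound for explicit instances in the norms of Freund and Vera, where the problem is solvable in polynomial time. For systems of equations, Demmel et al. (2001) showed that guaranteed condition estimation is at least as costly as testing whether a matrix product is zero.

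The closest work in technique concerns hardness of approximation within polynomial time. Abboud et al. (2017) obtained such results from proof systems. Abboud and Rubinstein (2018) and Chen et al. (2019) encoded interactive proofs as nested maxima and averages, and Chen et al. worked under hypotheses of the kind used here. We borrow that encoding. Those papers treat similarity problems, and their hardness factors are subpolynomial in the input size. Our additional task is to produce a polynomial factor $\alpha$ while enlarging the instance by little more than a factor $\alpha$.

Section 2 fixes notation. Section 3 reviews the distance to ill-posedness, states the hypothesis, and summarizes the results. Section 4 converts a computation made of maxima and linear combinations into an instance of (1). Section 5 proves the upper and lower bounds. Section 6 treats Euclidean norms and deterministic estimators, and lists what remains open.

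## 2. Notation.

Except in §6.1, we use the norms of Freund and Vera:

$$
\|x\|=\|x\|_2\ \text{ for }x\in\Re^n,\qquad \|v\|=\|v\|_1\ \text{ for }v\in\Re^m. \tag{2}
$$

We put $\|d\|=\max\{\|A\|,\|b\|\}$, where $\|A\|$ is the operator norm. The unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and $|v|$ is the componentwise absolute value. For a vector $\lambda$ and a set $B$ of indices, $\lambda(B)=\sum_{a\in B}\lambda_a$.

Running times refer to a random access machine. Randomized algorithms must succeed with probability at least $2/3$.

A *circuit* consists of sources, which are variables or constants, and two-input NAND gates, all of which feed a single output. A circuit of depth $\Delta$ thus has fewer than $2^{\Delta+1}$ gates and sources. The letter $k$ denotes the number of variables in a satisfiability problem, and is assumed large. Terms written $o(k)$ may have either sign.

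**Definition 2.1.** A *network* is a list of nodes. The first nodes are real inputs. Each later node has the form $\mu u+\mu'u'$ or $\max\{u,u'\}$, where $u,u'$ are earlier nodes and each coefficient is $0$ or $\pm2^i$ for an integer $i$. A node is *linear* if no maximum occurs in its computation. The network is *convex* if negative coefficients multiply only linear nodes.

Every node of a convex network is a convex, positively homogeneous function of the inputs.

We assign a *gain* $G(u)$ to each node. Inputs have gain 1, and

$$
G(\mu u+\mu'u')=1+|\mu|G(u)+|\mu'|G(u'),\qquad G(\max\{u,u'\})=1+\max\{G(u),G(u')\}.
$$

Suppose that errors of magnitude at most $\epsilon$ are added to the inputs, to the results of the linear combinations, and to the arguments of the maxima. By induction, node $u$ then changes by at most $G(u)\epsilon$.

A network is *moderate* if its size and all its gains are $2^{O(k)}$, its depth is $k^{O(1)}$, and its coefficients $\pm 2^i$ have $|i|=O(k)$. This condition serves only to control the size of numbers. Sums, averages, and maxima of many terms are always formed by balanced binary trees.

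## 3. Ill-posedness, solvers, and the main results.

Let $d$ be a feasible instance with $\rho(d)>0$. For $v\in\Re^m$ define

$$
g_d(v)=\inf\{r+\|x\|:\ Ax-br=v,\ x\in C_X,\ r\ge0\}. \tag{3}
$$

This function is convex and positively homogeneous. The characterization of Renegar (1995), quoted as Theorem 4.1 by Freund and Vera (2003), states that

$$
\frac1{\rho(d)}=\max_{\|v\|\le1}g_d(v). \tag{4}
$$

It holds for arbitrary norms. Under (2), the maximum is attained at one of the $2m$ vectors $\pm e_i$. An *$\alpha$-estimate* of $\rho(d)$ is a number $\hat\rho$ with $\hat\rho/\alpha\le\rho(d)\le\hat\rho$.

**Definition 3.1.** A *$\beta$-solver* for $d$ is a procedure that, given any $v$, returns a pair $(r,x)$ feasible in (3) with $r+\|x\|\le\beta\|v\|/\rho(d)$.

By (4), any method that solves (3) within a factor $\beta$ is a $\beta$-solver. It need not know $\rho(d)$. Our lower bounds concern instances for which solving is as cheap as one could ask.

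**Definition 3.2.** A family of instances is *easily solved* if the following hold.

1. $C_X=\Re^{2m}_+$, $b=0$, and $A$ is an integer matrix with at most six nonzeros per row.
2. The entries of $A$ and the condition number $C(d)$ are bounded in magnitude by $m^{O(1)}$.
3. Each instance is supplied with a 2-solver. The solver is a network of size $O(m)$ whose depth and coefficient lengths are $(\log m)^{O(1)}$.

For such an instance, the system $Ax=v$, $x\ge0$ is solved in $O(m)$ operations for every $v$. The numbers that arise are only polylogarithmically longer than the entries of $v$.

**Hypothesis H.** For every $\delta>0$ there is a function $\Delta(k)=k^{o(1)}$ such that no randomized algorithm decides satisfiability of circuits with $k$ variables and depth at most $\Delta(k)$ in time $O(2^{(1-\delta)k})$.

This is the randomized form of a hypothesis discussed by Chen et al. (2019, §1.4). It follows from the randomized form of NC-SETH (Abboud et al. 2016), which makes the same assertion for circuits of polynomial size and polylogarithmic depth.

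Hypothesis H should be distinguished from the original Strong Exponential Time Hypothesis, which concerns CNF formulas of bounded width. Refutations of that hypothesis were announced in October 2026; see Chukhin (2026) and Kundu et al. (2026). We do not use it, and we know of no extension of those algorithms that refutes Hypothesis H.

**The main results.** With the norms (2), we prove the following.

- For every cone and $2\le\alpha\le m$, a randomized $\alpha$-estimate takes $O(m/\alpha)$ calls to a 2-solver. On an easily solved family this is $O(m^2/\alpha)$ operations (Theorem 5.1).
- Under Hypothesis H, the exponent in this bound is optimal for $\alpha=m^\gamma$ with $0<\gamma<1/2$, and for every constant $\alpha\ge 2$ (Theorem 5.2).
- Under Hypothesis H, for every $\gamma<1$ there is an $\epsilon>0$ such that an $m^\gamma$-estimate cannot be computed in time $O(m^{1+\epsilon})$ on all easily solved families (Theorem 5.2).

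The lower bounds come from an unconditional reduction, Theorem 5.3.

## 4. From convex networks to instances of $P(d)$.

Replacing a maximum by two inequalities is the usual way to write a dynamic program as a linear program; see Manne (1960). The following version also accounts for perturbations of the auxiliary equations, all of which enter into $\rho(d)$.

**Proposition 4.1.** *Let $\Gamma:\Re^M\to\Re$ be computed by a moderate convex network of size $N$, and suppose that $\Gamma\ge0$ on $\Re^M_+$. In time $Nk^{O(1)}$ one can construct an integer $m\times2m$ matrix $A$, with $N\le m=O(N)$, at most six nonzeros per row, and entries of magnitude $2^{O(k)}$. Writing $v=(v',v'')$ with $v'\in\Re^M$, it has the following properties.*

(i) *If $x\ge0$ and $Ax=(v',0)$, then $\|x\|\ge\Gamma(\lambda)$ for some $\lambda\ge|v'|$.*

(ii) *A network of size $O(m)$, constructed together with $A$, maps each $v\in\Re^m$ to an $x\ge0$ with*
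$$
Ax=v,\qquad \|x\|\le\Gamma(|v'|)+\tfrac12\|v\|_\infty .
$$
*Its depth and coefficient lengths are $k^{O(1)}$.*

(iii) *The construction provides a number $R'$ with $R'\le\|A\|\le3R'$.*

**Proof.** Precede the network by new inputs $v_a$ and nodes $-v_a$ and $\lambda_a=\max\{v_a,-v_a\}$, for $a=1,\dots,M$. The extended network computes $\Gamma(|v'|)$. Denote its nodes by $u_i$, its output by $u_{\rm out}$, and its largest gain by $G$.

Let $m$ be the number of nodes, plus the number of maximum nodes, plus two. Let $R=2^{O(k)}$ be a power of two such that $R\ge12mG$ and $R\mu$ is an integer for every coefficient $\mu$.

Represent each node as $u_i=R(x_i^+-x_i^-)$. Represent each slack $s,s',s_0$ below as $R$ times a coordinate of $x$ of its own. Introduce three further coordinates $x_0,x^+,x^-$. The system $Ax=v$ is as follows, where each $v_\bullet$ denotes the coordinate of $v''$ belonging to that row:

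$$
\begin{aligned}
u_a&=v_a &&\text{for each input},\\
R(u_i-\mu u_j-\mu'u_{j'})&=v_\bullet &&\text{for each linear combination},\\
R(u_i-u_j-s)=v_\bullet,\quad R(u_i-u_{j'}-s')&=v_{\bullet'} &&\text{for each maximum},\\
R(x_0-u_{\rm out}-s_0)&=v_\bullet,\\
R'(x^+-x^-)&=v_m.
\end{aligned}
$$

Here $R'$ is the least power of two that is at least the sum of the absolute values of all entries in the other rows. There are $m$ rows and $2m$ columns, and the assertions on sparsity and entries hold. The column of $x^+$ gives $\|A\|\ge R'$. Summing the absolute values of all entries gives $\|A\|\le3R'$. This proves (iii).

For (i), let $\lambda$ be the vector of values that $x$ assigns to the nodes $\lambda_a$. Then $\lambda\ge|v'|$. By induction through the original convex network, each linear node has its true value at $\lambda$, and every other node has at least its true value. Hence $\|x\|\ge x_0\ge u_{\rm out}\ge\Gamma(\lambda)$.

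For (ii), process the nodes in order, setting $u_a=v_a$ at the inputs and

$$
u_i=\mu u_j+\mu'u_{j'}+v_\bullet/R
\quad\text{or}\quad
u_i=\max\{u_j+v_\bullet/R,\ u_{j'}+v_{\bullet'}/R\}.
$$

Then set $x_0=\max\{0,u_{\rm out}+v_\bullet/R\}$. The equations determine nonnegative slacks. Take $x_i^\pm$ and $x^\pm$ to be the positive and negative parts of $u_i/R$ and $v_m/R'$. These operations form a network of the stated size and depth.

Comparison with the evaluation at zero gives $|u_i|\le G\|v\|_\infty$. Thus each slack is at most $3G\|v\|_\infty$, and each coordinate of $x$ other than $x_0$ is at most $3G\|v\|_\infty/R$. Comparison with the exact evaluation at $v'$ gives $x_0\le\Gamma(|v'|)+2G\|v\|_\infty/R$. Therefore

$$
\|x\|\le\|x\|_1\le\Gamma(|v'|)+\frac{6mG}{R}\|v\|_\infty\le\Gamma(|v'|)+\tfrac12\|v\|_\infty.\qquad\square
$$

The proof used only $\|x\|_\infty\le\|x\|\le\|x\|_1$. Our lower bounds consequently hold for every $L_p$ norm on $\Re^n$.

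## 5. On the time needed to compute an $\alpha$-estimate of $\rho(d)$.

### 5.1. An upper bound, via random groups of coordinates.

Random right-hand sides are a familiar tool in condition estimation; see Dixon (1983). Here they allow several of the vectors $\pm e_i$ to be examined in one solve. Assume $\alpha\ge\beta$.

**Algorithm EST-GROUP$(\alpha,\beta)$.**

- **Step 1.** Put $s=\lfloor\alpha/\beta\rfloor$. Partition $\{1,\dots,m\}$ into $\lceil m/s\rceil$ groups of size at most $s$.
- **Step 2.** For each group, do the following twice. Draw a vector $v$ with independent uniform signs on the group and zeros elsewhere, and call the $\beta$-solver on $v$ and on $-v$.
- **Step 3.** Let $T$ be the largest value of $r+\|x\|$ returned. Output $\hat\rho=\beta s/T$.

**Theorem 5.1.** *Let $d$ be feasible with $\rho(d)>0$, and let the norms be given by (2). Algorithm EST-GROUP makes $4\lceil m/\lfloor\alpha/\beta\rfloor\rceil$ solver calls and returns an $\alpha$-estimate with probability at least $3/4$.*

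**Proof.** Every query has $\|v\|_1\le s$, so $T\le\beta s/\rho(d)$. This gives $\rho(d)\le\hat\rho$.

Choose $e\in\{\pm e_i\}$ with $g_d(e)=1/\rho(d)$. In each trial for the group containing its index, one query has the form $e+w$, where $w$ is a uniform sign vector on the rest of the group. Convexity gives $g_d(e+w)+g_d(e-w)\ge2g_d(e)$. Hence $g_d(e+w)\ge g_d(e)$ for at least half of the choices of $w$. With probability at least $3/4$, therefore, $T\ge1/\rho(d)$ and $\hat\rho\le\alpha\rho(d)$. $\square$

### 5.2. Lower bounds, via circuit satisfiability.

**Theorem 5.2.** *Assume Hypothesis H. Let $L\ge1$ be an integer, let $\epsilon>0$, and let*

$$
0<\gamma<1-\frac{L}{2^{L+1}-2}.
$$

*There is an easily solved family on which no randomized algorithm computes an $m^\gamma$-estimate of $\rho(d)$, in the norms (2), in time*

$$
O\big(m^{\,1+(1-\gamma)/L-\epsilon}\big).
$$

*The same is true for estimating $C(d)$ within a factor $m^\gamma$.*

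For $L=1$ the range is $\gamma<1/2$ and the exponent is $2-\gamma$, which matches Theorem 5.1. Taking $\gamma$ small shows that no constant-factor estimate is possible in time $O(m^{2-\epsilon})$. In particular, the $2m$ solves of Freund and Vera cannot be replaced by $m^{1-\epsilon}$ solver calls, even with $m^{2-\epsilon}$ additional time to inspect the matrix.

For $L=2,3,4$ the upper limits on $\gamma$ are $2/3$, $11/14$, and $13/15$. They tend to 1, so every fixed $\gamma<1$ has a superlinear lower bound. In contrast, Theorem 5.1 gives a $2m$-estimate with four calls to a 2-solver.

Systems of equations behave differently. If $C_X=\Re^n$ and $b=0$, then $1/\rho(d)$ is the largest Euclidean column norm of the pseudoinverse of $A$. A random projection estimates all these norms within a constant factor using $O(\log m)$ least-squares solves with $A^T$, as in Spielman and Srivastava (2011).

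Theorem 5.2 follows from the next result.

**Theorem 5.3.** *Fix an integer $L\ge1$ and a rational $\theta$ with $1/(2^{L+1}-2)<\theta<1/L$. Given a circuit $\Phi$ with $k$ variables and depth $k^{o(1)}$, one can deterministically construct an instance $d$ and a number $W$ in time $m^{1+o(1)}$, where*

$$
m=2^{k/(1+\theta)+o(k)},\qquad W=m^{1-L\theta+o(1)}.
$$

*The construction also gives $\|d\|$ within a factor of three. Circuits with at most one satisfying assignment yield an easily solved family, and:*

(i) *if $\Phi$ is unsatisfiable, then $\rho(d)\ge2/3$;*

(ii) *if $\Phi$ has exactly one satisfying assignment, then $\rho(d)\le4/(3W)$.*

The main difficulty is visible in Proposition 4.1(i). The coordinates of $\lambda$ will be indexed by partial assignments $a$, and $\Gamma$ should be large when $a$ extends to a satisfying assignment. However, the linear program may replace $e_a$ by any $\lambda\ge e_a$. To obtain a gap $\alpha$, the network must recognize $a$ even when it carries only a $1/\alpha$ share of the mass of $\lambda$. The following lemma provides such a network. Its proof is deferred to §5.3.

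Split the variables of a circuit $\Phi(a,j)$ into *outer* variables $a\in\{0,1\}^{k'}$ and *inner* variables $j\in\{0,1\}^{k''}$. Call $a$ *odd* or *even* according to the parity of the number of $j$ with $\Phi(a,j)=1$.

**Lemma 5.1.** *Suppose that $\Phi$ has depth at most $\Delta=k^{o(1)}$, that $k',k''\ge1$ and $k'+k''\le k$, and that $\ell$ is an integer with $0\le\ell\le k''$. In time*

$$
2^{o(k)}\big(2^{k'}+2^{k''+\ell}\big) \tag{5}
$$

*one can construct a moderate convex network computing a function $\Psi\ge0$ of $\lambda=(\lambda_a)$, and a power of two $\omega=2^{-\ell+o(k)}$, such that:*

(i) *$\Psi(e_a)=0$ for even $a$, and $\Psi(e_a)\le1$ for odd $a$;*

(ii) *$\Psi(\lambda)\ge\lambda_a-\omega\|\lambda\|_1$ for every odd $a$ and every $\lambda\ge0$.*

*The number $\omega$ depends only on $k,k'',\ell,\Delta$. The term $2^{k'}$ in (5) pays for a part of the network that does not depend on $\Phi$.*

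**Proof of Theorem 5.3.** Put $k_0=\lfloor\theta k/(1+\theta)\rfloor$. For large $k$,

$$
(L+1)k_0\le k\le(2^{L+1}-1)k_0.
$$

Choose integers $\ell_1,\dots,\ell_L$ such that

$$
K_1=k_0,\qquad K_{t+1}=K_t+k_0+\ell_t,\qquad 0\le\ell_t\le K_t,\qquad K_{L+1}=k.
$$

This is possible because, by induction, the attainable values of $K_t$ are all the integers from $tk_0$ to $(2^t-1)k_0$. Note that $\sum_t\ell_t=k-(L+1)k_0$.

Split the variables into blocks $a^0,a^1,\dots,a^L$, where $a^0$ has $k_0$ bits and $a^t$ has $k_0+\ell_t$ bits. Let $\lambda$ be indexed by $(a^1,\dots,a^L)$, so that it has $M=2^{k-k_0}$ coordinates. Its marginals

$$
\lambda^{(t)}(a^t,\dots,a^L)=\sum_{a^1,\dots,a^{t-1}}\lambda(a^1,\dots,a^L),\qquad t=1,\dots,L+1,
$$

are computed by $O(M)$ linear nodes. Thus $\lambda^{(1)}=\lambda$ and $\lambda^{(L+1)}=\mathbf1^T\lambda$.

For each $t\le L$ and each value $\tau$ of $(a^{t+1},\dots,a^L)$, substitute $\tau$ into $\Phi$. Apply Lemma 5.1 with outer variables $a^t$, inner variables $(a^0,\dots,a^{t-1})$, and $\ell=\ell_t$. This gives a function $\Psi_{t,\tau}$ and a number $\omega_t$ independent of $\tau$. Put $w_{L+1}=1$ and $w_t=w_{t+1}/(4\omega_t)$, and define

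$$
\Psi_t(\lambda)=\sum_\tau\Psi_{t,\tau}\big(\lambda^{(t)}(\cdot,\tau)\big),\qquad
\Gamma(\lambda)=\mathbf1^T\lambda+\sum_{t=1}^Lw_t\Psi_t(\lambda).
$$

There are $2^{k-K_{t+1}}$ values of $\tau$. By (5), each costs at most $2^{K_t+\ell_t+o(k)}=2^{K_{t+1}-k_0+o(k)}$. Hence $\Gamma$ has a moderate convex network that can be built in time $2^{k-k_0+o(k)}$. Set

$$
W=w_1=2^{k-(L+1)k_0+o(k)}.
$$

Suppose that $\Phi$ has at most one satisfying assignment. We claim that there is a vector $y\ge\mathbf1$ with

$$
\tfrac34\,y^T\lambda\le\Gamma(\lambda)\le y^T\lambda\qquad\text{for all }\lambda\ge0. \tag{6}
$$

Each function from Lemma 5.1 is convex and positively homogeneous. On nonnegative vectors it therefore satisfies

$$
0\le\Psi(\lambda)\le\sum_a\lambda_a\Psi(e_a)\le\sum_{a\text{ odd}}\lambda_a. \tag{7}
$$

If $\Phi$ is unsatisfiable, every $\Psi_t$ vanishes on $\Re^M_+$, and (6) holds with $y=\mathbf1$.

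Otherwise, let $(a_*^0,\dots,a_*^L)$ be the satisfying assignment, and put $\mu_t=\lambda^{(t)}(a_*^t,\dots,a_*^L)$. At stage $t$, the only odd outer assignment is $a_*^t$, and it is odd only for $\tau=(a_*^{t+1},\dots,a_*^L)$. By (7) and Lemma 5.1(ii),

$$
\mu_t-\omega_t\mu_{t+1}\le\Psi_t(\lambda)\le\mu_t .
$$

Define $y$ by $y^T\lambda=\sum_{t=1}^{L+1}w_t\mu_t$. Then $y\ge\mathbf1$ and $W\le\|y\|_\infty\le2^{O(k)}$. Moreover, $\Gamma(\lambda)\le y^T\lambda$ and

$$
\Gamma(\lambda)\ge y^T\lambda-\frac14\sum_{t=1}^Lw_{t+1}\mu_{t+1}\ge\frac34\,y^T\lambda .
$$

This proves (6).

Apply Proposition 4.1 to $\Gamma$, and let $d=(A,0)$. The asserted values of $m$ and $W$, the construction time, and the estimate of $\|d\|$ follow. By (6) and part (i) of the proposition,

$$
g_d(v',0)\ge\tfrac34\,y^T|v'|. \tag{8}
$$

By part (ii), the solver returns for each $v$ a solution with

$$
\|x\|\le y^T|v'|+\tfrac12\|v\|_\infty\le\tfrac32\|y\|_\infty\|v\|_1. \tag{9}
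$$

Together with (4), these give

$$
\tfrac34\|y\|_\infty\le\frac1{\rho(d)}\le\tfrac32\|y\|_\infty. \tag{10}
$$

Assertions (i) and (ii) follow from (10). By (9) and (10), the solver is a 2-solver. Finally, $m\ge2^{k/2}$, so the entries of $A$ and the condition number, which are $2^{O(k)}$, are $m^{O(1)}$. $\square$

The solver does somewhat more than Definition 3.1 requires. By (8) and (9), it finds a solution within a factor of two of the minimum norm whenever $v''=0$. On the remaining signed unit vectors it returns solutions of norm at most $1/2$, so those vectors cannot attain the maximum in (4). Thus each of the $2m$ subproblems of Freund and Vera is individually easy on these instances.

**Proof of Theorem 5.2.** Choose a rational $\theta$ with

$$
\max\Big\{\frac1{2^{L+1}-2},\ \frac{1-\gamma}L-\epsilon\Big\}<\theta<\frac{1-\gamma}L .
$$

Choose a rational $c<1+\theta$ with $c>\max\{1,\,1+(1-\gamma)/L-\epsilon\}$, and then $0<\delta<1-c/(1+\theta)$. Let $\Delta(k)$ be supplied by Hypothesis H for this $\delta$.

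We use the isolation lemma of Valiant and Vazirani (1986) in the following form. If a circuit has between $2^i$ and $2^{i+1}$ satisfying assignments, then imposing $i+2$ independent uniform affine equations over $GF(2)$ leaves exactly one with probability at least $1/8$. These equations increase the depth by $O(\log k)$.

Take the family given by Theorem 5.3 for circuits of this increased depth with at most one satisfying assignment. Suppose that it has an estimator as in the statement. Since $1-L\theta>\gamma$, we have $W/m^\gamma\to\infty$. Hence the test $\hat\rho<2/3$ distinguishes one satisfying assignment from none. An estimate of $C(d)$ does so as well, because $\|d\|$ is known within a factor of three.

Given a circuit of depth at most $\Delta(k)$, make 20 independent isolation attempts for each $i=0,\dots,k$. For each resulting circuit, construct $d$, run the test $O(\log k)$ times, and take the majority. Stop any run that exceeds the time bound $O(m^c)$. Report satisfiability if some majority does.

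If the original circuit is unsatisfiable, all the instances belong to the family, and the answer is correct with high probability. If it is satisfiable, some attempt isolates an assignment with probability greater than $0.9$, and that attempt is detected with high probability. Answers on the other attempts cannot then cause an error. The total time is $2^{ck/(1+\theta)+o(k)}=O(2^{(1-\delta)k})$, contrary to Hypothesis H. $\square$

### 5.3. Construction of the network.

We now prove Lemma 5.1. The network computes the value of a game in which a prover asserts that $a$ is odd. The algebraic checks are the sum-check protocol of Lund et al. (1992) and the degree reduction of Shen (1992). They are applied through the circuit in the manner of Goldwasser et al. (2015), using the low-degree extensions of Babai et al. (1991).

To separate $a$ from the rest of the mass of $\lambda$, the prover also names a hash bucket containing $a$. There are about $2^\ell$ buckets. An independent hash seed would cost another factor of about $2^\ell$, and would give the exponent $2-2\gamma$ in place of $2-\gamma$. We avoid this loss by using the verifier's current evaluation point as the seed. When one coordinate of that point changes, the prover updates one digit of the bucket label and pays a penalty for all the mass that leaves the bucket.

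**Proof of Lemma 5.1.**

*Step 1: Parameters.* Let $h$ be the power of two in $[\sqrt k,2\sqrt k)$, and put $\nu=\lceil k''/\log_2h\rceil$. Add fewer than $\log_2h$ inner variables, which the circuit forces to be zero, so that there are exactly $h^\nu$ inner assignments. This preserves parities. Increase $\Delta$ by $O(\log k)$ to cover the new depth.

Let $q$ be the power of two in $[4h(\Delta+1),8h(\Delta+1))$, and let $\mathbb F=GF(q)$. Fix $H\subset\mathbb F$ with $|H|=h$, and identify the inner assignments with $H^\nu$, one group of bits per coordinate. Since $\nu=O(k/\log k)$ and $\log(8(\Delta+1))=o(\log k)$,

$$
q^\nu=2^{k''+o(k)},\qquad q^{h}=2^{O(\sqrt k\log k)},\qquad \Pi:=2^{\Delta+\nu}=2^{o(k)}. \tag{11}
$$

*Step 2: Polynomials.* Fix $a$ for the moment. For each gate or source $g$, let $V_g$ be the unique polynomial on $\mathbb F^\nu$, of degree less than $h$ in each variable, that agrees on $H^\nu$ with the value of $g$. Let $\Lambda_\xi$, $\xi\in H$, be the Lagrange basis polynomials for $H$. Write $z[i\leftarrow\xi]$ for the point $z$ with its $i$th coordinate replaced by $\xi$.

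For a gate $g$ with inputs $g',g''$, define

$$
V_{g,0}=1-V_{g'}V_{g''},\qquad
V_{g,i}(z)=\sum_{\xi\in H}\Lambda_\xi(z_i)\,V_{g,i-1}(z[i\leftarrow\xi])\quad(1\le i\le\nu). \tag{12}
$$

Step $i$ preserves the values on $H^\nu$ and lowers the degree in $z_i$ below $h$, without raising the other degrees. Hence $V_{g,\nu}=V_g$. For the output gate, define

$$
S_0=V_{\rm out},\qquad S_i(z)=\sum_{\xi\in H}S_{i-1}(z[i\leftarrow\xi])\quad(1\le i\le\nu). \tag{13}
$$

The field has characteristic two, so $S_\nu$ is the constant 1 if $a$ is odd and the constant 0 if $a$ is even. All these polynomials have degree at most $2h-2$ in each variable.

*Step 3: Cells and claims.* A *cell* is a pair $\sigma=(f,z)$, where $f$ is the name of one of the polynomials above and $z\in\mathbb F^\nu$. The names $V_{g,\nu}$ and $V_g$ are identified, as are $S_0$ and $V_{\rm out}$. The set of cells does not depend on $a$. We write $\operatorname{val}_a(\sigma)$ for the value of the named polynomial at $z$ when the outer assignment is $a$.

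Cells belonging to sources are *leaves*. Every other cell has a list of children $\sigma_1,\dots,\sigma_D$. For each claimed value $\zeta\in\mathbb F$, it also has a set $\mathcal J(\sigma,\zeta)\subset\mathbb F^D$ of *justifications*.

- A *product cell* $(V_{g,0},z)$ has the two children $(V_{g'},z)$ and $(V_{g''},z)$. Its justifications are the pairs $\eta$ with $1-\eta_1\eta_2=\zeta$.
- A *line cell* $(V_{g,i},z)$ or $(S_i,z)$, with $i\ge1$, has $q$ children. They have the preceding name in (12) or (13), and the points $z[i\leftarrow\xi]$, $\xi\in\mathbb F$. Its justifications are the value tables of those univariate polynomials of degree at most $2h-2$ that give $\zeta$ when substituted for the children's values in (12) or (13).

These sets do not depend on $a$ and have at most $q^{2h}$ elements. They are nonempty. For a line cell, this is because values on $H$ can be interpolated freely and the coefficients in its recurrence are not all zero.

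The true values of the children justify the true value of the cell. If $\zeta\ne\operatorname{val}_a(\sigma)$, then every justification of $\zeta$ is wrong on at least a fraction $\phi(\sigma)$ of the children, where

$$
\phi(\sigma)=\frac12\ \text{ for a product cell},\qquad
\phi(\sigma)=1-\frac1{2(\Delta+1)}\ \text{ for a line cell}.
$$

The second bound holds because distinct polynomials of degree at most $2h-2$ agree at fewer than $2h\le q/(2(\Delta+1))$ points.

A path from a cell to a leaf contains at most $\Delta$ product cells and $\nu(\Delta+1)$ line cells. It thus contains at most $(\Delta+1)(\nu+1)$ cells in all. Define $\delta(\sigma)=1$ at leaves and $\delta(\sigma)=\phi(\sigma)\min_i\delta(\sigma_i)$ elsewhere. By Bernoulli's inequality,

$$
1\ge\delta(\sigma)\ge2^{-\Delta}\Big(1-\frac1{2(\Delta+1)}\Big)^{\nu(\Delta+1)}\ge\frac1\Pi . \tag{14}
$$

*Step 4: Buckets.* Let $\mathbb K=GF(q^h)$, fix a bijection from $\mathbb F^h$ to $\mathbb K$, and put $\kappa=\lfloor\ell/\log_2|\mathbb K|\rfloor$. Since $\ell\le k''$, we have $\kappa h\le\ell/\log_2q\le\nu$. The first $\kappa$ disjoint groups of $h$ coordinates of $z$ therefore define elements $s_1(z),\dots,s_\kappa(z)$ of $\mathbb K$. With $P_a(T)=\sum_{i=1}^{k'}a_iT^{i-1}$, set

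$$
\pi_z(a)=\big(P_a(s_1(z)),\dots,P_a(s_\kappa(z))\big),\qquad B(z,c)=\{a:\pi_z(a)=c\}\quad(c\in\mathbb K^\kappa).
$$

If $\kappa=0$ there is a single bucket. For $a\ne a'$, the polynomial $P_a-P_{a'}$ has fewer than $k$ roots. Hence, for uniform $z$,

$$
\Pr[\pi_z(a)=\pi_z(a')]\le\chi:=(k/|\mathbb K|)^\kappa=2^{-\ell+o(k)}. \tag{15}
$$

The last equality uses $2^\ell/|\mathbb K|\le|\mathbb K|^\kappa\le2^\ell$ and $k^\kappa=2^{O(\sqrt k)}$.

The point $z'$ of a child differs from the point $z$ of its parent in at most one coordinate. Thus at most one of the seeds $s_i$ changes. Let $\mathcal N(z,z',c)$ be the set of labels $c'$ with $c'_i=c_i$ whenever $s_i(z')=s_i(z)$. This set has at most $|\mathbb K|$ elements, and it contains $\pi_{z'}(a)$ for every $a\in B(z,c)$.

*Step 5: The network.* We create a node $U(\sigma,\zeta,c)$ for each cell $\sigma=(f,z)$, claim $\zeta$, and label $c$. At a leaf, put

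$$
U(\sigma,\zeta,c)=-\Pi\,\lambda\big(\{a\in B(z,c):\operatorname{val}_a(\sigma)\ne\zeta\}\big). \tag{16}
$$

At any other cell, with children $\sigma_i=(f_i,z^i)$, put

$$
U(\sigma,\zeta,c)=\max_{\eta\in\mathcal J(\sigma,\zeta)}\ \frac1D\sum_{i=1}^D\ \max_{c'\in\mathcal N(z,z^i,c)}
\Big[U(\sigma_i,\eta_i,c')-\Pi\,\lambda\big(B(z,c)\setminus B(z^i,c')\big)\Big]. \tag{17}
$$

The output is

$$
\Psi(\lambda)=\max\Big\{0,\ q^{-\nu}\sum_{z\in\mathbb F^\nu}\max_c\big[\lambda(B(z,c))+U((S_\nu,z),1,c)\big]\Big\}. \tag{18}
$$

*Step 6: Size.* We first compute all the masses in (16)–(18). At a leaf, $\operatorname{val}_a(\sigma)$ is either a bit of $a$ or a field element independent of $a$. In the latter case it is found by univariate interpolation. Every required mass is therefore zero, the mass of one of the sets

$$
B(z,c),\qquad B(z,c)\cap\{a:a_i=0\},\qquad B(z,c)\cap B(z',c')\quad\text{with }c'\in\mathcal N(z,z',c),
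$$

or a difference of two such masses.

Each of these sets is a fiber of a $GF(2)$-linear map. The map consists of $\kappa$ evaluations $a\mapsto P_a(s)$ and at most one further evaluation or coordinate. There are at most $|\mathbb K|^\kappa(|\mathbb K|+k+1)$ such maps, and each has a target space of size at most $|\mathbb K|^{\kappa+1}$.

Compute the Walsh–Hadamard transform $\hat\lambda(u)=\sum_a(-1)^{u\cdot a}\lambda_a$ once, using $O(k2^{k'})$ linear nodes. For a linear map $Q:GF(2)^{k'}\to GF(2)^p$,

$$
\lambda(\{a:Qa=c\})=2^{-p}\sum_{u\in GF(2)^p}(-1)^{u\cdot c}\,\hat\lambda(Q^Tu).
$$

A second fast transform thus gives all fiber masses of $Q$ with $O((p+1)2^p)$ further nodes. Summed over the maps, this is $2^{2\ell+o(k)}\le2^{k''+\ell+o(k)}$ nodes.

There are $2^{o(k)}$ polynomial names. By (11), there are at most $2^{k''+\ell+o(k)}$ triples $(\sigma,\zeta,c)$. Each needs $O(q^{2h}\cdot q\cdot|\mathbb K|)=2^{o(k)}$ nodes in (17). The fields, and the justifications for any one triple, can be found by enumeration in time $2^{o(k)}$. This proves (5). The term $2^{k'}$ pays only for $\hat\lambda$, which does not depend on $\Phi$.

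Negative coefficients multiply only linear nodes, and $\Pi$, $D$, and $q$ are powers of two. So the network is convex. The masses have depth $O(k)$ and gain $2^{O(k)}$. Since (17) consists of maxima and averages, each level of the recursion adds $O(k)$ to the depth and adds $2^{O(k)}$ to the largest gain. There are at most $(\Delta+1)(\nu+1)$ levels, so the network is moderate.

*Step 7: Proof of (i).* Let $\lambda=e_a$. All the nodes $U$ are then nonpositive, which gives $\Psi(e_a)\le1$. We show by induction from the leaves that

$$
a\in B(z,c)\ \text{ and }\ \zeta\ne\operatorname{val}_a(\sigma)\quad\Longrightarrow\quad U(\sigma,\zeta,c)\le-\Pi\,\delta(\sigma). \tag{19}
$$

At a leaf this is (16). At another cell, fix a justification $\eta$ and a child with $\eta_i\ne\operatorname{val}_a(\sigma_i)$. Consider any label $c'$ in (17). If $a\in B(z^i,c')$, the bracket is at most $-\Pi\delta(\sigma_i)$ by induction. If $a\notin B(z^i,c')$, the penalty makes the bracket at most $-\Pi\le-\Pi\delta(\sigma_i)$. Such children form at least a fraction $\phi(\sigma)$ of all children, and the remaining brackets are nonpositive. This proves (19).

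If $a$ is even, the claim 1 is false at every cell $(S_\nu,z)$. When $a\in B(z,c)$, the bracket in (18) is at most $1-1=0$, by (14) and (19). When $a\notin B(z,c)$, it is also at most zero. Hence $\Psi(e_a)=0$.

*Step 8: Proof of (ii).* Let $a$ be odd and $\lambda\ge0$. Put

$$
u(f,z)=U\big((f,z),\operatorname{val}_a(f,z),\pi_z(a)\big),\qquad
E(z)=\lambda\big(B(z,\pi_z(a))\setminus\{a\}\big).
$$

By (15), the average of $E(z)$ over $z$ is at most $\chi\|\lambda\|_1$.

At a leaf, (16) gives $u(f,z)\ge-\Pi E(z)$. At another cell, choose in (17) the true justification and the labels $c'=\pi_{z^i}(a)$. Then $a$ belongs to none of the penalized sets, so

$$
u(f,z)\ge-\Pi E(z)+\frac1D\sum_{i=1}^Du(f_i,z^i).
$$

Let $\bar u(f)$ be the average of $u(f,z)$ over $z$. The children of a product cell keep the point $z$. A uniformly chosen child of a line cell resamples one coordinate of $z$. Both operations preserve the uniform distribution. Therefore

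$$
\bar u(f)\ge-\Pi\chi\|\lambda\|_1+\min_i\bar u(f_i).
$$

Induction gives $\bar u(S_\nu)\ge-(\Delta+1)(\nu+1)\Pi\chi\|\lambda\|_1$.

Let $\omega$ be the least power of two that is at least $(\Delta+1)(\nu+1)\Pi\chi$. By (11) and (15), $\omega=2^{-\ell+o(k)}$. Choosing $c=\pi_z(a)$ in (18) yields

$$
\Psi(\lambda)\ge\lambda_a+\bar u(S_\nu)\ge\lambda_a-\omega\|\lambda\|_1.\qquad\square
$$

## 6. Extensions, the role of the hypothesis, and remaining questions.

### 6.1. Euclidean norms.

Let $\rho_2(d)$ denote the distance to ill-posedness when both spaces are Euclidean, as in Peña (1997). The next result shows that, under Hypothesis H, the exponent in his factor $\sqrt m$ is the best that can be guaranteed at roughly the cost of one solve.

**Corollary 6.1.** (i) *For every feasible instance with $\rho_2(d)>0$, twelve calls to a Euclidean $\beta$-solver give a $2\beta\sqrt m$-estimate of $\rho_2(d)$ with probability at least $2/3$.*

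(ii) *Assume Hypothesis H, and let $0<\gamma<1/2$. There are an $\epsilon>0$ and an easily solved family on which no randomized algorithm computes an $m^\gamma$-estimate of $\rho_2(d)$ in time $O(m^{1+\epsilon})$. The supplied solver is also a Euclidean 2-solver.*

**Proof.** (i) The function $g_d$ is the support function of a compact convex set. By (4), this set contains a vector $y$ with $\|y\|_2=1/\rho_2(d)$. For a uniform sign vector $v$, the Paley–Zygmund inequality gives $|y^Tv|\ge\|y\|_2/2$ with probability at least $3/16$.

Call the solver on $\pm v$ for six independent choices of $v$, and let $T$ be the largest value of $r+\|x\|$ returned. With probability at least $1-(13/16)^6>2/3$,

$$
\frac1{2\rho_2(d)}\le T\le\frac{\beta\sqrt m}{\rho_2(d)}.
$$

Output $\beta\sqrt m/T$.

(ii) By (4), $\rho_2(d)\le\rho(d)\le\sqrt m\,\rho_2(d)$. An $m^\gamma$-estimate of $\rho_2(d)$, multiplied by $\sqrt m$, is therefore an $m^{\gamma+1/2}$-estimate of $\rho(d)$. Apply Theorem 5.2 with $L$ large enough.

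For the instances of that theorem, (8) gives $1/\rho_2(d)\ge\frac34\|y\|_2$. The first inequality in (9) gives $\|x\|\le\frac32\|y\|_2\|v\|_2$. Hence the solver is a Euclidean 2-solver. $\square$

### 6.2. Deterministic estimators.

The reduction in §5.2 uses randomness to isolate an assignment. For constant factors this can be avoided, which gives a consequence that does not rely on Hypothesis H.

**Theorem 6.1.** *Suppose that, for some $\epsilon>0$, a deterministic algorithm computes a 2-estimate of $\rho(d)$ in the norms (2) in time $O(m^{2-\epsilon})$ on every easily solved family. Then, for some $\delta>0$, satisfiability of circuits of depth $k^{o(1)}$ is decidable in deterministic time $O(2^{(1-\delta)k})$. Consequently, $\mathrm{NEXP}$ is not contained in nonuniform $\mathrm{NC}^1$.*

**Proof.** We may assume that $\epsilon<1$ and that $\epsilon$ is rational. Put

$$
k'=\lceil(1+\epsilon/2)k/2\rceil,\qquad k_0=k-k',\qquad \ell=\lfloor(k'-k_0)/2\rfloor .
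$$

Then $\ell=\epsilon k/4+O(1)$, and $\ell\le k_0$ for large $k$.

For each assignment $j$ to the last $k_0$ variables, apply Lemma 5.1 to $\Phi(\cdot,j)$, with $\ell$ new inner variables that are forced to be zero. For the resulting function $\Psi_j$, an assignment $a$ is odd exactly when $\Phi(a,j)=1$. The networks share the part that does not depend on the circuit. Thus

$$
\Gamma(\lambda)=\mathbf1^T\lambda+\omega^{-1}\max_j\Psi_j(\lambda)
$$

has a moderate convex network, built in time $2^{o(k)}(2^{k'}+2^{k_0+2\ell})=2^{k'+o(k)}$. Apply Proposition 4.1.

If $\Phi$ is unsatisfiable, then $\Gamma(\lambda)=\mathbf1^T\lambda$ for $\lambda\ge0$, and $1\le1/\rho(d)\le3/2$. If $\Phi(a,j)=1$, then $\lambda_a/\omega\le\Gamma(\lambda)\le(1+1/\omega)\mathbf1^T\lambda$ for $\lambda\ge0$, and

$$
\frac1\omega\le\frac1{\rho(d)}\le\frac1\omega+\frac32,\qquad \frac1\omega=2^{\epsilon k/4+o(k)}.
$$

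In each case the solver's output has norm at most $\|v\|_1$ times the stated upper bound on $1/\rho(d)$. So these instances form an easily solved family, and a 2-estimate distinguishes the two cases. The running time is

$$
2^{(2-\epsilon)k'+o(k)}=2^{(1-\epsilon^2/4)k+o(k)}.
$$

The last assertion follows from a known implication: deterministic satisfiability algorithms with running time $O(2^{(1-\delta)k})$ for all circuits of depth $O(\log k)$ imply that NEXP is not contained in nonuniform $\mathrm{NC}^1$. See Williams (2014) and Abboud et al. (2016, §6). $\square$

### 6.3. Limitations and practical considerations.

Our bounds concern total running time on sparse data. They are not lower bounds on the number of Newton steps, since one such step may take superlinear time. They also leave open whether the $2m$ subproblems can share their work when $A$ is dense. For $1/2\le\gamma<1$, Theorems 5.1 and 5.2 do not match. At $\gamma=1/2$, for example, they place the exponent between $5/4$ and $3/2$, under Hypothesis H.

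The instances are artificial and the $o(1)$ terms decay slowly, so the results do not predict the behavior of heuristic estimators on ordinary models. They do limit the guarantees such estimators can offer. Under Hypothesis H, an estimator whose running time is always comparable to that of the available solver cannot guarantee a factor $m^{1-\epsilon}$ in the norms (2), or $m^{1/2-\epsilon}$ in Euclidean norms.
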